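# Universal Forecasting on Markov Chains: Sparse Audited Bursts Reach the Iterated-Logarithm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster that is almost surely consistent on every stationary ergodic binary process must sometimes abstain. We determine how often it can speak when the process happens to be a Markov chain of unknown order. Morvai's universal scheme makes $O(\log^* n)$ forecasts by time $n$ on every chain of positive entropy, and Morvai and Weiss proved that no universal scheme eventually speaks at all times on all chains. We close this gap: $f(n)$ forecasts can be guaranteed on all Markov chains if and only if $f$ is eventually below every fixed iterate of the logarithm. Thus $\log\log\log n$ forecasts are too many, while an exponential tower of height $\log^* n-\sqrt{\log^* n}$ is attainable. The impossibility holds for randomized forecasters, and the matching forecaster is deterministic. Its guarantee extends to all processes whose memory fades at a prescribed rate, and some rate is necessary. Without a rate, it still speaks on a set of times of upper density one.

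## 1 Introduction

A basic task in learning from dependent data is to estimate the probability of the next symbol from the symbols seen so far. Cover [4] asked whether one estimator can do this, with error tending to zero almost surely, on every stationary ergodic binary process. Bailey [2] and Ryabko [16] showed that none can.

Morvai [9] recovered a positive answer by letting the forecaster abstain. His *intermittent* forecaster speaks infinitely often on every stationary process, and its error tends to zero at the times when it speaks. It is almost always silent, however, even on easy data. On any ergodic Markov chain of positive entropy it makes $O(\log^* n)$ forecasts in the first $n$ steps. A forecaster that is promised a Markov chain can estimate the order [5] and speak at every step.

Morvai and Weiss [11] asked whether a forecaster can have both properties: consistency on all ergodic processes, and eventually a forecast at every step on Markov data. They proved that it cannot. Their theorem leaves the quantitative question open. It is compatible with forecasts at 99% of all times, and also with nothing better than $\log^* n$.

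We answer this question. The threshold lies above $\log^* n$ and below every iterated logarithm. The forecaster that attains it speaks in long, widely separated bursts, and it uses later data to audit the forecasts it would have made. Further related work is discussed in Appendix A.

### 1.1 Technical Preliminaries

**Processes.** A process is a stationary law $P$ on $\{0,1\}^{\mathbb Z}$. We write $X_a^t=X_a\cdots X_t$ and $P(w)=P(X_1^{|w|}=w)$. For a word of positive probability let $p(w)=P(w1)/P(w)$. The target at time $t$ is $p_t=p(X_1^t)$. All intervals of times are intervals of integers.

**Forecasters and Consistency.** After seeing $X_1^t$, a forecaster either abstains or speaks by announcing $F_t\in[0,1]$. A randomized forecaster also has a seed independent of $X$, and probabilities then include the seed. An *$\varepsilon$-error* is a forecast with $|F_t-p_t|>\varepsilon$. The forecaster is *consistent* on $P$ if, for every $\varepsilon>0$, it almost surely makes finitely many $\varepsilon$-errors. It is *universal* if on every ergodic process it is consistent and almost surely speaks infinitely often.

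**Quotas.** Let $N(n)$ be the number of forecasts made by time $n$. A function $f$ is an *attainable quota* on a class $\mathcal C$ if some universal forecaster satisfies, for every $P\in\mathcal C$,
$$P\big(N(n)\ge f(n)\text{ for all large }n\big)=1 .$$
Logarithms are in base 2, with $\log x=0$ for $x\le1$, and $\log^{(r)}$ is the $r$-fold iterate. Put $b_0=1$ and $b_{s+1}=2^{b_s}$, and let $\log^*n=\min\{s:b_s\ge n\}$.

**Memory.** Define
$$\operatorname{var}_s(P)=\sup|p(u)-p(v)|,$$
where $u,v$ range over words of positive probability and length at least $s$ that end in the same $s$ symbols. A process is a Markov chain of order at most $k$ exactly when $\operatorname{var}_k(P)=0$. It has *fading memory* if $\operatorname{var}_s(P)\to0$. This holds whenever $P(X_1=1\mid X_{-\infty}^0)$ has a continuous version.

For a nonnegative sequence $\beta(s)\to0$, let $\mathcal F_\beta$ be the class of processes with $\operatorname{var}_s(P)\le\beta(s)$ for all large $s$. Every $\mathcal F_\beta$ contains all Markov chains of finite order.

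### 1.2 Overview of Results

Theorem 1 shows that no iterated logarithm is an attainable quota on Markov chains. Our main positive result, Theorem 3, shows that exchanging two quantifiers reverses this. A single deterministic universal forecaster satisfies $N(n)\ge\log^{(r)}n$ eventually on every process in $\mathcal F_\beta$, with a finite $r$ that depends on the sample path. Together these results identify all attainable quotas (Corollary 1).

Theorem 2 shows that the rate $\beta$ cannot be dropped from Theorem 3. Theorem 4 gives a guarantee that needs no rate: on every process with fading memory, $\limsup_n N(n)/n=1$.

## 2 Limits on Frequent, Universally Consistent Forecasting

Call a function $g$ of finitely many past symbols a *kernel* if its values lie in $(7/16,9/16)$. Let $Q_g$ be the unique stationary Markov chain whose next symbol is 1 with probability $g$. This chain is ergodic. We compare kernels in the supremum norm.

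**Theorem 1 (No Iterated Logarithm Is Attainable).** *Fix a universal forecaster, possibly randomized. For every $r\ge1$, every kernel $g$ and all $\theta,\delta>0$, there is a kernel $g'$ with $\|g'-g\|<\theta$ such that*
$$Q_{g'}\big(N(n)\ge\log^{(r)}n\big)<\delta\qquad\text{for all large }n.$$

If memory may fade arbitrarily slowly, one process defeats every $r$ at once.

**Theorem 2 (A Rate Is Necessary).** *For every universal forecaster, possibly randomized, there is an ergodic process with fading memory on which, almost surely, for every $r$ we have $N(n)<\log^{(r)}n$ infinitely often.*

Both theorems rest on a bound for a single window of exponential length.

**Lemma 1 (Window Barrier).** *Fix a universal forecaster, a kernel $g$, and $\theta,\delta>0$. There are a kernel $g'$ with $\|g'-g\|<\theta$ and an integer $W$ such that, for all large $\ell$,*
$$Q_{g'}\big(\text{at least $W$ forecasts are made in }[\ell,2^{\ell/4}]\big)<\delta .$$

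*Proof of Theorem 1.* Apply Lemma 1 with $\delta/(r+1)$ in place of $\delta$. Set $n_0=n$ and $n_{j+1}=\lceil4\log n_j\rceil$. The $r+1$ windows $[n_j,2^{n_j/4}]$, $1\le j\le r+1$, cover $[n_{r+1},n]$. Hence, for large $n$, with probability greater than $1-\delta$,
$$N(n)\le n_{r+1}+(r+1)W=(4+o(1))\log^{(r+1)}n<\log^{(r)}n.\qquad\square$$

### 2.1 Discussion of Lemma 1: Unrepeated Contexts Hide Perturbations

A window ending at $2^{\ell/4}$ is too short for a context of length $\ell$ to be likely to appear twice. The forecaster therefore cannot learn anything specific to such a context before it has to predict there. Full proofs of Lemma 1 and Theorem 2 are in Appendix B.

*Proof Sketch.* Reverse the bias of a chain on a random small fraction of the contexts of length $\ell$, and enlarge the bias slightly to preserve its mean. Until a context repeats, the data have their original distribution. A forecaster that speaks many times in the window is then likely to be wrong at least once.

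If the lemma failed, such perturbations would produce arbitrarily late errors near every chain in a suitable family. Baire's theorem would then give one ergodic process with infinitely many errors.

## 3 Frequent Forecasting with Sparse Audited Bursts

**Theorem 3 (Some Iterated Logarithm Is Always Reached).** *For every nonnegative $\beta(s)\to0$ there is a deterministic universal forecaster with the following property. For every $P\in\mathcal F_\beta$, almost surely there is a finite $r$ such that*
$$N(n)\ge\log^{(r)}n\qquad\text{for all large }n.$$
*The forecaster is consistent on all stationary processes, ergodic or not.*

**Corollary 1 (The Attainable Quotas).** *Let $\mathcal C$ contain all ergodic Markov chains of finite order and be contained in some $\mathcal F_\beta$. A quota $f$ is attainable on $\mathcal C$ if and only if*
$$\text{for every }r,\qquad f(n)\le\log^{(r)}n\quad\text{for all large }n. \tag{1}$$
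*The answer is the same for deterministic and randomized forecasters.*

*Proof.* Theorem 3 gives sufficiency. If $f$ is attainable, then $P(N(n)\ge f(n))\to1$ on every ergodic chain. If also $f(n)>\log^{(r)}n$ infinitely often, this contradicts Theorem 1 with $\delta=1/2$. $\square$

For example, write $s=\log^*n$. Since $\log^{(r)}n\ge b_{s-1-r}$ for large $n$, the quota $f(n)=b_{s-j(s)}$ satisfies (1) whenever $j(s)\le s$ tends to infinity, however slowly. As for the class, the single choice $\beta(s)=1/\log(s+1)$ covers all polynomial and exponential rates of memory decay.

We now describe the forecaster. For $s\ge4$ let
$$T_s=b_s^4,\qquad M_s=b_s^2,$$
and call $[T_s,T_{s+1})$ *epoch $s$*. We will use the relations
$$T_{s+1}=2^{4b_s},\qquad 4s\le T_s\le b_{s+1},\qquad 2T_s\le T_{s+1}.$$

**Definition 1 (Runs and Drafts).** An *$M$-run* of a word is a list of $M$ consecutive occurrences of that word in $X$, with overlaps allowed. Its *mean* is the average of the $M$ symbols that immediately follow these occurrences. The run *lies in* an interval if the occurrences and the following symbols all do.

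The *draft* $h_s(t)$ is the mean of the latest $M_s$-run of $X_{t-s+1}^t$ lying in $(t-T_s/2,\,t]$. If there is no such run, the draft is undefined. Any inequality involving a draft asserts that the draft is defined.

**Definition 2 (Audit).** For $s\ge4$, consider an $M_s$-run lying in $[1,2T_{s+1}]$ and an $M_{s+2}$-run lying in $[1,2T_{s+3}]$, whose words have length at least $s$ and end in the same $s$ symbols. The *discrepancy* $d_s$ is the largest absolute difference between the means of two such runs. It is $0$ if there is no such pair or if $s<4$. The value of $d_s$ is known by the start of epoch $s+4$.

The *least period* of a word $w$ is the least $q\ge1$ such that $w_{j+q}=w_j$ whenever both sides are defined. Extending a word cannot decrease its least period.

**Definition 3 (Priority).** Write $s$ in binary, least significant digit first, followed by zeros. Take the longest common prefix of this sequence and $X_1^s$. The *priority* $L_s$ is the largest power of two not exceeding the least period of that prefix. In particular $1\le L_s\le s$.

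> **Algorithm 1: Audited Bursts** (parameter $\beta$)
>
> At the start of epoch $s$, let $J$ be one plus the number of earlier open epochs. Declare epoch $s$ *open* if
> $$d_k\le\beta(k)+\frac2k+\frac1J\qquad\text{for all }k\in[L_s,\,s-4].$$
> At each time $t$, apply the first rule that fits.
>
> 1. If the least period $q$ of $X_1^t$ satisfies $q^3\le t$, announce $X_{t+1-q}$.
> 2. If $t$ is in an open epoch $s$ and $h_s(t)$ is defined, announce $h_s(t)$.
> 3. If Morvai's forecaster [9] speaks at time $t$, announce its forecast.
> 4. Abstain.

Rule 2 produces the bursts. Rule 1 handles periodic sample paths, and Rule 3 ensures infinitely many forecasts on every process. The analysis has two main parts.

**Lemma 2 (Audited Epochs Are Accurate).** *Fix any process, $\varepsilon>0$ and $k_0\ge4$. Almost surely, only finitely many epochs $s$ satisfy both of the following:*

1. *$d_k\le\varepsilon$ for all $k\in[\max(k_0,L_s),\,s-4]$;*
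2. *$|h_s(t)-p_t|>4\varepsilon$ for some $t$ in epoch $s$.*

**Lemma 3 (Fading Memory Passes the Audit).** *For every process $P$, almost surely $d_s\le\operatorname{var}_s(P)+2/s$ for all large $s$.*

Appendix C proves both lemmas and deduces Theorem 3.

### 3.1 Discussion of Lemma 2: Stationarity Replaces Randomization

Ergodic averages have no universal rate of convergence, so an audit cannot be expected to catch every inaccurate draft. It only has to catch one with probability bounded away from zero.

*Proof Sketch.* Suppose the draft is inaccurate after the word $w=X_1^t$. The symbols following later occurrences of $w$ have expectation $p(w)$. With probability at least $\varepsilon$, their average therefore disagrees with the draft. Kac's lemma supplies enough occurrences within four epochs. So in expectation only $O(1/\varepsilon)$ inaccurate epochs pass before an audit exposes one.

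A forecaster that chose one of $L$ disjoint schedules at random would meet one of those epochs with probability $O(1/(\varepsilon L))$. This is summable over $L=1,2,4,\dots$. Priorities make this choice without coins. Among $L$ observers who start reading at consecutive positions, at most one gives a particular epoch priority $L$. By stationarity, all of them have the same probability of failure.

The remaining difficulty is that these observers condition on different pasts, so their targets differ. As the starting position moves left, the target is a bounded martingale and changes substantially only a few times. The separation of priorities lets us charge at most two exceptional forecasts to each change.

### 3.2 Discussion of Lemma 3: Bursts Recur at Bounded Gaps

On a process in $\mathcal F_\beta$, Lemma 3 shows that only finitely many audits exceed their tolerance. An epoch of sufficiently high priority disregards all of them and opens.

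On a nonperiodic path, high priority only requires the low-order digits of $s$ to spell a fixed prefix of the data. The open epochs therefore contain an arithmetic progression. Each epoch of silence costs one logarithm in the count of forecasts, so bounded gaps cost a bounded number of logarithms.

## 4 Upper Density One without a Rate

By Theorem 1, no universal forecaster speaks with positive lower density almost surely on every Markov chain. Upper density behaves differently, even on the processes of Theorem 2.

**Theorem 4 (Separation of Upper and Lower Density).** *For any choice of $\beta$ and any process with fading memory, Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\frac{N(n)}n=1\qquad\text{almost surely.}$$

The term $1/J$ in the opening rule is responsible for this. It shrinks only when an epoch opens, so it waits for the discrepancies to fall, however slowly they do. The proof is in Appendix D.

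## 5 Discussion and Open Problems

Requiring consistency on all ergodic processes has a large cost on Markov chains, and Corollary 1 determines that cost in terms of quotas. The cost is paid in long silences. On a single chain, the same forecaster can have spoken at nearly all past times at some moments and at almost none of them at others.

Two questions remain. First, the number $r$ in Theorem 3 depends on the sample path. Can it be bounded almost surely by a function of the Markov order alone? Theorem 1 shows that such a function would have to be unbounded. Second, our audit uses uniform decay of memory. We do not know whether Corollary 1 holds for the class of all finite-state hidden Markov processes, some of which do not have fading memory.

## Appendix A: Further Related Work

**Intermittent forecasting.** The closest works are [9] and [11]. Morvai's scheme speaks when the entire word observed at its previous forecast recurs. On an ergodic process of positive entropy, its forecast times eventually satisfy $\lambda_{j+1}>c^{\lambda_j}$ for some $c>1$ [9, proof of Theorem 2]. This gives $N(n)=O(\log^*n)$. We know of no published universal scheme with a better order of growth on all Markov chains. Theorem 1 lowers the excluded frequency in [11] from "eventually always" to any iterated logarithm.

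Denser schemes are known when consistency is required only on processes with almost surely continuous conditional probabilities [10, 12]. The scheme of [12] speaks with positive density on Markov chains, so Theorem 1 shows that this property is incompatible with universality.

It also matters that the order is unbounded. The estimator of [13] converges to the order on a Markov chain and to infinity on other ergodic processes. Given a bound on the order, one can simply speak whenever the estimate respects that bound.

**Techniques.** Constructing a bad process as a limit of Markov chains is the method of [8, 11, 16]. We use a Baire-category form of it, with perturbations spread randomly over all contexts. Sampling at recurrences of the whole observed word is Morvai's idea [9]. We use it to audit forecasts.

Making a risky action rarer as adverse evidence accumulates goes back to the Big Match [3]. Drucker [6] studies the related problem of choosing a safe time to predict. Ganju et al. [7] spread speculative outputs sparsely across epochs and use Borel–Cantelli arguments to meet deadlines in language generation. Their schedule is random and permits infinitely many errors, whereas ours must be deterministic and permit only finitely many. Separating positions by words without short periods is a standard marker device in symbolic dynamics.

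## Appendix B: Proofs of the Impossibility Results

Give the set of processes the topology of convergence of all word probabilities. This set is compact, convex and metrizable, and its extreme points are the ergodic processes. The extreme points of a compact metrizable convex set form a $G_\delta$ set [15, Proposition 1.3].

### B.1 Proof of Lemma 1

Decrease $\theta$ so that $g\pm\theta$ are kernels. Let $\mathcal Q$ be the set of chains $Q_{g+a\sigma}$, where $\theta/2\le a<\theta$ and $\sigma$ is a $\pm1$-valued function of finitely many past symbols. If the lemma fails, then:

> $(\ast)$ For every $Q\in\mathcal Q$ and every $W$, there are infinitely many $\ell$ for which, with $Q$-probability at least $\delta$, at least $W$ forecasts are made in $[\ell,2^{\ell/4}]$.

Let $K$ be the closure of $\mathcal Q$, and define
$$U_m=\big\{P\in K:\ P(\text{a $\theta/4$-error occurs at some }t\ge m)>\delta/4\big\}.$$
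Every $P\in K$ has $P(w)\ge(7/16)^{|w|}$, so each $p(w)$ is continuous on $K$. By Fatou's lemma applied to the seed, the probability of a $\theta/4$-error in $[m,n]$ is lower semicontinuous in $P$. Taking the supremum over $n$ shows that $U_m$ is open in $K$.

We will show that $U_m$ is dense in $K$. The ergodic members of $K$ form a $G_\delta$ set containing $\mathcal Q$, so Baire's theorem then gives an ergodic $P\in\bigcap_mU_m$. On this process, infinitely many $\theta/4$-errors occur with probability at least $\delta/4$. That contradicts universality.

**The perturbation.** Fix $m$ and $Q=Q_{g+a\sigma}\in\mathcal Q$. Choose $\eta\in(0,1/2)$ with $a'=a/(1-2\eta)<\theta$, and choose $W$ with $(1-\eta)^W\le\delta/4$. Let $\ell\to\infty$ through the values given by $(\ast)$, with $\ell$ larger than $m$ and the orders of $g$ and $\sigma$. Put $H=\lfloor2^{\ell/4}\rfloor$.

Draw independent signs $\xi(w)$ for $w\in\{0,1\}^\ell$, each equal to $-1$ with probability $\eta$. Let
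$$Q^\xi=Q_{g+a'\sigma\xi}\in\mathcal Q .$$
We compare three experiments. In each, $X_{t+1}=1$ with probability $g+a'\sigma Z_t$, where $g$ and $\sigma$ are evaluated on the past at time $t$.

- *Real.* Draw $\xi$, draw $X\sim Q^\xi$, and set $Z_t=\xi(X_{t-\ell+1}^t)$.
- *Hybrid.* Use the same rule for $Z_t$, but start at time $-H$ from a context of length $\ell$ drawn from $Q$, independently of $\xi$.
- *Ideal.* Start as in the hybrid experiment, but draw each $Z_t$ afresh, equal to $-1$ with probability $\eta$.

In the ideal experiment $X$ has law $Q$, because $a'\,\mathbb EZ_t=a$.

**The experiments are close.** Reveal $\xi$ only as it is needed. The hybrid and ideal experiments can then be coupled to agree until a context of length $\ell$ repeats. Under $Q$, the contexts at two given distinct times agree with probability at most $(9/16)^\ell$. Indeed, each symbol of the later context must equal a symbol that has already been determined. The coupling therefore fails by time $H$ with probability at most
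$$(2H+1)^2(9/16)^\ell\to0,$$
since $2^{1/2}\cdot9/16<1$.

For fixed $\xi$, the chain on contexts moves from any state to any given state in $\ell$ steps with probability at least $(7/16)^\ell$. There are $2^\ell$ states, so two copies can be coupled within $\ell$ steps with probability at least $(7/8)^\ell$. The real and hybrid experiments thus fail to couple by time $0$ with probability at most
$$\exp\big(-(7/8)^\ell\lfloor H/\ell\rfloor\big)\to0,$$
since $2^{1/4}\cdot7/8>1$.

Consequently, the real and ideal laws of $\big(X_1^H,(Z_t)_{\ell\le t\le H}\big)$ have total variation distance $o(1)$.

**The perturbed chain is near $Q$.** Fix a word $w$, and let $\phi$ be its empirical frequency in $X_1^H$. In the ideal experiment $\phi\to Q(w)$ in probability, by the ergodic theorem. The same therefore holds in the real experiment. There $Q^\xi(w)=\mathbb E[\phi\mid\xi]$ by stationarity, so $\mathbb E|Q^\xi(w)-Q(w)|\to0$. Hence $Q^\xi$ lies in any given neighbourhood of $Q$ with probability tending to one.

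**The perturbed chain causes an error.** Call a forecast at $t\in[\ell,H]$ *wrong* if $\sigma Z_t\,(F_t-g)\le0$. In the ideal experiment, $Z_t$ is independent of the seed, the symbols up to time $t$, and the earlier signs. Each forecast is thus wrong with conditional probability at least $\eta$. By $(\ast)$, a wrong forecast occurs with probability at least
$$\delta-(1-\eta)^W\ge3\delta/4 .$$
In the real experiment this probability is at least $\delta/2$ for large $\ell$. There $p_t=g+a'\sigma Z_t$ for $t\ge\ell$, so a wrong forecast has error at least $a'>\theta/4$.

It follows that $Q^\xi\in U_m$ with probability at least $\delta/4$ over $\xi$. So every neighbourhood of $Q$ meets $U_m$, and $U_m$ is dense in $K$. $\square$

### B.2 Proof of Theorem 2

For a kernel $g$ of order $k$ and $\rho>0$, let $C(g,\rho)$ be the set of processes satisfying
$$|P(w1)-g(w)P(w)|\le\rho P(w)\qquad\text{whenever }|w|\ge k.$$
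These sets are compact and decrease to $\{Q_g\}$ as $\rho\downarrow0$. So every neighbourhood of $Q_g$ contains one of them. Summing over left extensions of $w$ shows that $C(g',\rho')\subseteq C(g,\rho)$ whenever $\|g'-g\|+\rho'\le\rho$.

Write the set of ergodic processes as $\bigcap_{j\ge1}O_j$ with each $O_j$ open. Start with $g_0=1/2$ and $\rho_0=1/16$. At stage $j$, Theorem 1 gives a kernel $g_j$ with $\|g_j-g_{j-1}\|<\rho_{j-1}/2$ and a time $n_j\ge j$ such that $Q_{g_j}$ belongs to the open set
$$O_j\cap\big\{P:\ P(N(n_j)\ge\log^{(j)}n_j)<2^{-j}\big\}.$$
Choose $0<\rho_j\le\rho_{j-1}/2$ so that $C(g_j,\rho_j)$ is contained in this open set.

The compact sets $C(g_j,\rho_j)$ are nested, so they share a process $P$. It is ergodic because it lies in every $O_j$. It has fading memory because $\operatorname{var}_s(P)\le2\rho_j$ once $s$ is at least the order of $g_j$. By Borel–Cantelli, almost surely $N(n_j)<\log^{(j)}n_j$ for all large $j$. Since $\log^{(j)}n\le\log^{(r)}n$ for $j\ge r$, the theorem follows. $\square$

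## Appendix C: A Deterministic Forecaster Attaining Every Feasible Quota

We use two published facts.

**Recurrence** (Poincaré, Kac; see [14, Chapter 2]). Let $C=\{X_{a+1}^t=w\}$ have positive probability under a stationary law. On $C$, let $t=\tau_0<\tau_1<\cdots$ be the right endpoints of the successive occurrences of $w$. These are almost surely finite, and the first-return map preserves $P(\cdot\mid C)$. For every $j$,
$$\mathbb E[X_{\tau_j+1}\mid C]=p(w),\qquad \mathbb E[(\tau_j-t)\mathbf 1_C]\le j. \tag{2}$$
Ergodicity is not required.

**Morvai's forecaster** [9, Theorem 1]. There is a deterministic forecaster that, on every stationary binary process, is consistent and almost surely speaks infinitely often.

### C.1 Proof of Lemma 2

For $i\in\mathbb Z$, let *observer $i$* read the sequence $X_{i+1}X_{i+2}\cdots$. Write $d_s^i$ and $L_s^i$ for its discrepancies and priorities. The actual forecaster is observer $0$.

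At position $t$, observer $i$ has read $t-i$ symbols and has target $p(X_{i+1}^t)$. If $t-i$ is in epoch $s$, its draft is $h_s(t)$. This draft uses only the last $T_s/2$ symbols, so it does not otherwise depend on $i$.

Priorities satisfy the separation property
$$i\ne i'\quad\Longrightarrow\quad|i-i'|\ge\min(L_s^i,L_s^{i'}). \tag{3}$$
To see this, let $w$ be the shorter of the two prefixes from Definition 3. Both are prefixes of the digit sequence of $s$, so both observers' data begin with $w$. Hence $|i-i'|$ is a period of $w$, vacuously so if $|i-i'|\ge|w|$. The least period of $w$ is at least one of the two priorities.

**Step 1: Few bad epochs precede an exposure.** Fix integers $L\ge4$ and $0\le a<L$. Call an epoch $s\ge L$

- *$a$-bad* if $|h_s(t)-p(X_{a+1}^t)|>2\varepsilon$ for some $t\in[T_s,T_{s+1}+s)$;
- *exposed* if some pair of runs as in Definition 2, both lying strictly to the right of position $s$, has means differing by more than $\varepsilon$.

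If $s$ is exposed, then $d_s^i>\varepsilon$ for every $0\le i\le s$, because all these observers include that pair in their audit.

Let $G_s$ be the event that $s$ is $a$-bad and no epoch in $[L,s-4]$ is exposed. Put $B(a,L)=\sum_{s\ge L}\mathbf 1_{G_s}$. We claim that
$$\mathbb E\,B(a,L)\le5/\varepsilon. \tag{4}$$

On $G_s$, let $t$ be the first time witnessing that $s$ is $a$-bad. The relevant drafts use only positions greater than $T_s/2>a$. Exposure of an epoch $k\in[L,s-4]$ depends only on positions in $(k,2T_{k+3}]\subseteq(a,T_s]$. Thus $G_s$ is a disjoint union of cylinders $C=\{X_{a+1}^t=w\}$ with $|w|<T_{s+1}+s$. On each of them, $h=h_s(t)$ is constant and $|h-p(w)|>2\varepsilon$.

Fix such a cylinder of positive probability, and put
$$A=\frac1{M_{s+2}}\sum_{j=s}^{s+M_{s+2}-1}X_{\tau_j+1}.$$
By (2), $\mathbb E[A\mid C]=p(w)$. If $p(w)>h+2\varepsilon$, then $A\le1$ gives
$$h+2\varepsilon<\mathbb E[A\mid C]\le h+\varepsilon+P(A>h+\varepsilon\mid C).$$
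If $p(w)<h-2\varepsilon$, the same argument applies to $1-A$. In both cases
$$P(|A-h|>\varepsilon\mid C)\ge\varepsilon .$$

Both $h$ and $A$ are means of runs lying to the right of position $s$. For $A$, this holds because the occurrence ending at $\tau_j$ starts at position at least $a+1+j$. The words of the two runs end in the same $s$ symbols, and the run defining $h$ lies in $[1,2T_{s+1}]$. So $|A-h|>\varepsilon$ exposes epoch $s$, unless the run defining $A$ extends beyond $2T_{s+3}$.

In that case $\tau_{s+M_{s+2}}-t>T_{s+3}$. By (2) and Markov's inequality, the intersection of this event with $C$ has probability at most $(s+M_{s+2})/T_{s+3}$. Writing $b=b_{s+2}$, the total over all cylinders is at most
$$2^{T_{s+1}+s}\,\frac{s+M_{s+2}}{T_{s+3}}\le2^{2b}\cdot\frac{2b^2}{2^{4b}}\le2^{-s}.$$
We conclude that
$$P(G_s\text{ occurs and $s$ is exposed})\ge\varepsilon P(G_s)-2^{-s}.$$
The event on the left occurs for at most four values of $s$: the first exposed epoch from $L$ onward, and the next three. Summing over $s$ proves (4).

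**Step 2: Few targets are sensitive to the starting position.** For a fixed position $t$, the sequence
$$Y_m=p(X_{t-m+1}^t),\qquad m=0,1,2,\dots,$$
is a martingale with values in $[0,1]$. Set $m_0=0$, and let $m_{j+1}$ be the first $m>m_j$ with $|Y_m-Y_{m_j}|>\varepsilon$, or infinity if there is none. Call the intervals $[m_j,m_{j+1})$ the *blocks at $t$*. Values of $Y$ within a block differ by at most $2\varepsilon$. By optional stopping and orthogonality of martingale increments, the expected number of finite blocks is at most $\varepsilon^{-2}$.

Suppose $t-i$ is in epoch $s$. Call $(i,t)$ *fragile* if the block at $t$ containing $t-i$ has fewer than $L_s^i$ elements.

Each finite block accounts for at most two fragile pairs. Two such pairs from the same epoch would have observers closer together than both of their priorities, contrary to (3). Moreover, a block with a fragile pair from epoch $s$ has fewer than $s$ elements, so it cannot reach epoch $s+2$.

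Stationarity now gives
$$\sum_{t\ge T_4}P\big((0,t)\text{ is fragile}\big)=\sum_{m\ge T_4}P\big((-m,0)\text{ is fragile}\big)\le2\varepsilon^{-2}. \tag{5}$$

**Step 3: Averaging over observers.** For a power of two $L\ge k_0$, let $E_L(i)$ be the event that there exist $s$ and $t$ such that

- $t-i$ is in epoch $s$, $L_s^i=L$, and $(i,t)$ is not fragile;
- $d_k^i\le\varepsilon$ for all $k\in[L,s-4]$;
- $|h_s(t)-p(X_{i+1}^t)|>4\varepsilon$.

By stationarity, $P(E_L(i))$ does not depend on $i$.

Suppose $E_L(i)$ occurs for some $i\in[0,L-1]$, with witnesses $s$ and $t$. Then $s\ge L$ and $t\in[T_s,T_{s+1}+s)$. As $m$ ranges over the block containing $t-i$, the observers $t-m$ form an interval of at least $L$ integers containing $i$. This interval must contain some $a\in\{0,L-1\}$.

The targets of observers $a$ and $i$ at position $t$ differ by at most $2\varepsilon$, so epoch $s$ is $a$-bad. No epoch in $[L,s-4]$ is exposed, since observer $i$ would have recorded a discrepancy above $\varepsilon$. Hence $s$ is counted by $B(a,L)$.

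By (3), distinct observers in $[0,L-1]$ cannot have the same witness $s$. Therefore
$$\sum_{i=0}^{L-1}\mathbf 1_{E_L(i)}\le B(0,L)+B(L-1,L).$$
Taking expectations and using (4) gives
$$P(E_L(0))\le\frac{10}{\varepsilon L}. \tag{6}$$

**Step 4: Conclusion.** Call an epoch *failing* if it satisfies both conditions of the lemma. By (5), almost surely only finitely many pairs $(0,t)$ are fragile. The bound (6) is summable over powers of two, so almost surely only finitely many events $E_L(0)$ occur.

Thus there is almost surely an integer $L^*\ge k_0$ such that all but finitely many failing epochs have $L_s\le L^*$. Every failing epoch with $L_s\le L^*\le s$ is counted by $B(0,L^*)$. By (4), almost surely $B(0,L)$ is finite for all integers $L\ge4$ simultaneously. So only finitely many epochs fail. $\square$

### C.2 Proof of Lemma 3

Fix $1\le a\le t\le2T_{s+1}$, and let $t=\tau_0<\tau_1<\cdots$ be the right endpoints of successive occurrences of $X_a^t$. These are almost surely finite stopping times for the filtration generated by $X_1,X_2,\dots$. The variables $X_{\tau_j+1}-p_{\tau_j}$ are martingale differences bounded by 1. Azuma's inequality [1] gives
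$$P\Bigg(\bigg|\frac1{M_s}\sum_{j<M_s}\big(X_{\tau_j+1}-p_{\tau_j}\big)\bigg|>\frac1s\Bigg)\le2\exp\Big(-\frac{b_s^2}{2s^2}\Big).$$
There are at most $4T_{s+1}^2=2^{8b_s+2}$ pairs $(a,t)$, so the union bound is summable in $s$.

Every $M_s$-run lying in $[1,2T_{s+1}]$ arises from one of these pairs. Hence almost surely, for all large $s$, the mean of each such run is within $1/s$ of the average of $p_\tau$ over its right endpoints $\tau$.

Apply this at $s$ and $s+2$ to the two runs in Definition 2. All the words $X_1^\tau$ involved end in the same $s$ symbols. The two averages of $p_\tau$ therefore differ by at most $\operatorname{var}_s(P)$, which gives $d_s\le\operatorname{var}_s(P)+2/s$. $\square$

### C.3 Periodic Paths and Counting Forecasts

**Lemma 4.** *Rule 1 is consistent on every process.*

*Proof.* Fix $\varepsilon>0$ and a word $v$ of length $q$. For $t\ge q$, let $u_t$ be the probability that $X_1^t$ is a prefix of $vvv\cdots$, and put $c_t=u_t-u_{t+1}$. If Rule 1 predicts the continuation of $vvv\cdots$ at time $t$, its error is $c_t/u_t$.

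Shifting by $q$ positions shows that $c_{t+q}\le c_t$. Also $\sum_{t\ge q}c_t\le P(v)$. Hence for $t\ge q^3$,
$$c_t\le\frac{P(v)}{\lfloor t/q\rfloor}\le\frac{P(v)}{q^2}.$$
For $v$ to cause an $\varepsilon$-error, the data must follow $vvv\cdots$ up to the first $t\ge q^3$ with $c_t>\varepsilon u_t$. This has probability $u_t\le P(v)/(\varepsilon q^2)$. The sum over all $v$ is finite, so almost surely only finitely many words cause an $\varepsilon$-error.

A fixed $v$ can cause infinitely many errors only on the path $vvv\cdots$. If that path has positive probability, then $u_t$ has a positive limit and $c_t/u_t\to0$. $\square$

**Lemma 5.** *The following hold on every sample path.*

1. *If $X_1X_2\cdots$ is periodic, Algorithm 1 speaks at all large times.*
2. *Otherwise, for every $R$, the set $\{s:L_s\ge R\}$ contains an infinite arithmetic progression.*
3. *As $s\to\infty$ through open epochs, $N(T_{s+1}-1)/T_{s+1}\to1$.*

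*Proof.* (1) If the path has period $q$, Rule 1 applies at all $t\ge q^3$.

(2) The least periods of the prefixes are nondecreasing. If they were bounded, they would stabilize at a period of the whole path. So some prefix $X_1^m$ has least period at least $2R$. Then $L_s\ge R$ for every $s\ge\max(m,4)$ with
$$s\equiv\sum_{j=1}^mX_j2^{j-1}\pmod{2^m}.$$

(3) Divide epoch $s$ into intervals of length $T_s/4$. Suppose the word $X_{t-s+1}^t$ has already ended at $M_s$ earlier times in the same interval as $t$. Since $s\le T_s/4$, those occurrences lie in $(t-T_s/2,t]$, and $h_s(t)$ is defined.

Each interval therefore has at most $2^sM_s$ times with an undefined draft. In an open epoch, the fraction of abstentions is at most
$$\frac{4\cdot2^sM_s}{T_s}=\frac{2^{s+2}}{b_s^2}\to0 .$$
Since also $T_s/T_{s+1}\to0$, the claim follows. $\square$

### C.4 Proof of Theorem 3

**Universality.** Fix any process. Rule 1 is consistent by Lemma 4, and Rule 3 is consistent by Morvai's theorem. Algorithm 1 speaks whenever Morvai's forecaster does, hence infinitely often.

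For Rule 2, fix $\varepsilon>0$ and choose $k_0\ge4$ with $\beta(k)+2/k\le\varepsilon/2$ for all $k\ge k_0$. All but finitely many open epochs have $1/J\le\varepsilon/2$, and these satisfy condition 1 of Lemma 2. So almost surely only finitely many open epochs contain a $4\varepsilon$-error from Rule 2. Each epoch is finite, so Rule 2 is consistent.

**Frequency.** Let $P\in\mathcal F_\beta$. On a periodic path, Lemma 5(1) gives the conclusion with $r=1$.

By Lemma 3, almost surely there is an $R$ such that $d_k\le\beta(k)+2/k$ for all $k\ge R$. Every epoch with $L_s\ge R$ is then open. On a nonperiodic path, Lemma 5(2) shows that the open epochs contain an infinite arithmetic progression, say with difference $D$.

Let $n$ be large and lie in epoch $s'$. There is an open epoch $s\in[s'-D,\,s'-1]$, so Lemma 5(3) gives
$$N(n)\ge T_{s+1}/2\ge b_{s'-D+1}.$$
On the other hand $n<T_{s'+1}\le b_{s'+2}$, so $\log^{(D+1)}n\le b_{s'-D+1}$. The theorem holds with $r=D+1$. $\square$

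## Appendix D: Proof of the Upper-Density Guarantee

*Proof of Theorem 4.* Periodic paths are covered by Lemma 5(1). By Lemma 3 and fading memory, $d_k\to0$ almost surely. Consider a nonperiodic path on which this holds.

Suppose only finitely many epochs open. Then $J$ is eventually equal to a constant $J^*$, and there is an $R$ with $d_k\le1/J^*$ for all $k\ge R$. By Lemma 5(2), arbitrarily late epochs have $L_s\ge R$. All of them satisfy the opening rule, which is a contradiction.

So infinitely many epochs open, and Lemma 5(3) gives $\limsup_nN(n)/n=1$. $\square$
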